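# The Minimax Risk of Slowly Varying Regression under Local and Global Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a slowly varying sparse regression can be estimated when the noise is Gaussian and the designs are well conditioned on sparse vectors. Under local and global sparsity budgets, we find the minimax risk on every similarity graph, up to constant factors. The cost of fitting coefficients is set by the number of small Laplacian eigenvalues. The cost of selecting features is set by a different quantity, the number of smooth functions with disjoint supports. On chains and grids, we also incorporate a budget on support changes.

For orthogonal designs and no change budget, we then measure how far the mixed-integer estimator of Bertsimas, Digalakis, Li and Skali Lami can be improved. On $T$ vertices, its best tuning is within a factor $O(T^{1/3})$ of the minimax risk. It loses this factor on some graphs of maximum degree four, even if an oracle picks all five hyperparameters after seeing the data. For the same designs, with $D$ features and local sparsity alone, a polynomial-time estimator is within a factor $O((\log\log D)^2)$ on every graph.

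## 1. Introduction

We study the statistical limits of *slowly varying regression under sparsity* (SSVR), a framework due to Bertsimas et al. (2021). It places one sparse regression at each vertex of a graph and asks neighboring regressions to be similar. The graph may be a chain of time periods, a map of regions, or any other network.

Bertsimas et al. show how to solve the resulting optimization problem exactly. They give no finite-sample error bound, which leaves two questions. How small can the error of any estimator be? How close to that limit is the exact solution?

### 1.1. The Estimation Problem: A Formulation

Let $G=(V,E)$ be a graph with $T$ vertices and Laplacian $L$. A matrix $\beta\in\mathbb R^{V\times D}$ has rows $\beta^t$, columns $\beta_d$, Frobenius norm $\|\beta\|$, and *energy*
$$\mathcal E(\beta)=\sum_{(s,t)\in E}\|\beta^s-\beta^t\|^2 .$$
For $1\le K_L\le K_G\le D$ and $0\le K_C\le\infty$, the SSVR constraints are
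$$\max_t|\mathrm{Supp}\,\beta^t|\le K_L,\qquad \Big|\bigcup_t \mathrm{Supp}\,\beta^t\Big|\le K_G,\qquad \sum_{(s,t)\in E}|\mathrm{Supp}\,\beta^s\,\triangle\,\mathrm{Supp}\,\beta^t|\le K_C. \tag{1}$$
Given $R>0$, let $\Theta$ be the set of matrices that satisfy (1) and $\mathcal E(\beta)\le R^2$.

We observe $y^t=X^t\beta^t+e^t$, with fixed $X^t\in\mathbb R^{N\times D}$ and independent $e^t\sim\mathcal N(0,\sigma^2I)$. Throughout, we assume
$$\kappa^{-1}N\|v\|^2\le\|X^tv\|^2\le\kappa N\|v\|^2\quad\text{for all $t$ and all $2K_L$-sparse }v. \tag{2}$$
Put $\varepsilon^2=\sigma^2/N$. The minimax risk is
$$\mathcal M=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|^2 .$$

An *SSVR estimator* is a minimizer of
$$\sum_t\|y^t-X^t\beta^t\|^2+\lambda_\beta\|\beta\|^2+\lambda_\delta\,\mathcal E(\beta) \tag{3}$$
under constraints of the form (1). Its five hyperparameters are $\lambda_\beta,\lambda_\delta\ge0$ and three budgets, which may differ from those of $\Theta$.

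Unless stated otherwise, $c$, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are positive and depend only on $\kappa$.

### 1.2. Contributions and Outline

- *The statistical limit.* We determine $\mathcal M$ up to constants on every graph when $K_C=\infty$ (Theorem 1). On chains and grids of fixed dimension, we do so for all three budgets (Theorem 2).
- *The exact estimator.* For orthogonal designs and $K_C=\infty$, the worst ratio between the risk of the best-tuned SSVR estimator and $\mathcal M$ has order $T^{1/3}$ (Theorem 3).
- *An efficient alternative.* If also $K_G=D$, filtering followed by thresholding reduces this ratio to $O((\log\log D)^2)$, though not to a constant (Theorem 4).

Section 2 states the minimax formula, and Section 3 describes the encoding behind its upper bound. Section 4 treats support changes. Sections 5 and 6 analyze the two estimators. All proofs are in the appendix.

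### 1.3. Relevant Literature: Rates for Varying Coefficients

The closest minimax analysis is that of Klopp and Pensky (2015). They consider varying coefficients on an interval, with one small set of relevant features. Here the relevant features may change from vertex to vertex, and the graph is arbitrary. Smoothing before selecting is a familiar way to handle changing supports; see, e.g., Zhou et al. (2010).

For a single smooth function, rates are known on grids (Sadhanala et al. 2016), on graphs with grid-like spectra (Kirichenko and van Zanten 2017), and on neighborhood graphs (Green et al. 2021). The first and third of these papers point out that a quadratic Laplacian penalty behaves poorly in high dimension. Our example in Theorem 3 exploits the same weakness. What we add is the exact worst-case exponent in the presence of feature selection.

### 1.4. Relevant Literature: Localizing Smooth Functions

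Miclo (2008) asked how eigenvalues relate to disjointly supported functions of low energy. Lee et al. (2014) answered this through higher-order Cheeger inequalities; see also Louis et al. (2012) and Li (2026). In general, such comparisons must lose a factor that grows with the number of functions, so they do not give $\mathcal M$ up to constants.

Our Lemma 3 combines the spectral embedding and localization of Lee et al. with region growing (Leighton and Rao 1999). Our encoding adapts Maurey's sampling argument (Pisier 1981). It uses the fact, familiar from Donsker and Varadhan (1975), that energy is the relative entropy rate of a tilted random walk.

## 2. The Minimax Risk

For $u>0$, define two counts, both at least one:

- $n(u)$ is the number of eigenvalues of $L$ that are at most $u$.
- $p(u)$ is the largest number of nonzero, disjointly supported $f\in\mathbb R^V$ with $\mathcal E(f)\le u\|f\|^2$.

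The cost of making $J$ feature choices is
$$\Lambda(J)=J\log\frac{eK_G}{K_L}+\min\{J,K_G\}\log\frac{eD}{K_G}.$$

**Theorem 1.** *Assume (2) and $K_C=\infty$. On every graph,*
$$\mathcal M\asymp\inf_{u>0}\Big\{\frac{R^2}{u}+\varepsilon^2h(u)\Big\},\qquad h(u)=K_L\,n(u)+\Lambda\big(K_L\,p(u)\big).$$

The logarithms multiply $p(u)$ only. Section 6 shows that the formula becomes false if $p$ is replaced by $n$.

We use two standard reductions. The first is Fano's method, and the second goes back to Le Cam (1973) and Birgé (1983).

**Lemma 1.** *Let $v_{i,k}$, for $i\le j$ and $k\le b$, be orthonormal matrices, and fix a matrix $\beta^0$. Suppose that every matrix $\beta^0+\sum_i\pm v_{i,k_i}$ satisfies (1) and has energy at most $uj$. Then $\mathcal M\gtrsim\min\{R^2/u,\ \varepsilon^2j\log(2b)\}$.*

**Lemma 2.** *Let $r_0\ge0$ and $h_0\ge1$. Suppose that, for all $\beta\in\Theta$ and $r\ge r_0$ with $r>0$, every $(r/2)$-separated subset of $\Theta$ within distance $r$ of $\beta$ has at most $e^{h_0}$ points. Then $\mathcal M\lesssim r_0^2+\varepsilon^2h_0$.*

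The main work is the following entropy bound.

**Proposition 1.** *There is a universal $c_1>0$ with the following property. Let $K\le D$ and $u>0$. Let $\mathcal B\subset\mathbb R^{V\times D}$ be a $\frac12$-separated set of matrices with norm at most $1$, energy at most $c_1u$, and $K$-sparse rows. Then*
$$\log|\mathcal B|\lesssim K\,n(u)+K\,p(u)\log(eD/K).$$

## 3. A Random Walk Encoding

Consider $K=1$. A smooth matrix can be approximated from about $n(u)$ randomly sampled vertices, but naming the active feature at each sample costs $n(u)\log D$.

We instead draw the samples along random walks, each confined to the support of one feature. The feature is named once per walk, and each further sample costs $O(1)$. The difficulty is that samples on the same walk are correlated. The next lemma bounds the number of slowly decaying correlations, and it implies that $O(p(u))$ walks suffice.

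Fix $\alpha=10^{-3}$.

**Lemma 3.** *On a finite graph $(\Omega,E')$, let $A$ be the symmetric matrix with*
$$\phi^\top A\phi=\sum_{(s,t)\in E'}(\phi_s-\phi_t)^2+\sum_tc_t\phi_t^2,\qquad c_t\ge0.$$
*Let $n_A$ and $p_A$ be the counts of Section 2 for this form at level $u$. Let $H\succeq0$ be such that $A-H$ is diagonal and $A\preceq H+\alpha uI$. Denote the eigenvalues of $H$ by $\mu_1\le\mu_2\le\cdots$. If $j>32p_A$ and $\mu_j\le\alpha u$, then $\mu_j>0$ and*
$$j\le Cn_A\exp\big(-c\sqrt{u/\mu_j}\big).$$
*Consequently, the sum of $u/\mu_j$ over all such $j$ is $O(n_A)$.*

The encoding itself is as follows. We write KL for relative entropy.

**Lemma 4.** *Fix $\delta\in(0,\alpha/4)$, $u>0$ and $b\ge1$. There are a probability law $Q_0$ on a finite set of messages $\omega$, and subspaces $U_\omega\subset\mathbb R^{V\times b}$ of dimension at most $C_\delta(n(u)+p(u))$, with the following property. For every nonnegative $f\in\mathbb R^{V\times b}$ with $1$-sparse rows, some law $Q_f$ satisfies*
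$$\mathrm{KL}(Q_f\|Q_0)\le C_\delta\big(n(u)+p(u)\log(eb)\big),\qquad \mathbb E_{Q_f}\mathrm{dist}(f,U_\omega)^2\le C\delta\|f\|^2+\frac{\mathcal E(f)}{\delta u}.$$
*Here $C$ is universal and $C_\delta$ depends only on $\delta$.*

Proposition 1 follows by splitting the features at random into $O(K)$ groups.

## 4. Support Changes on Chains and Grids

For the standard temporal and spatial graphs, the third budget can be included.

**Theorem 2.** *Assume (2), and let $G$ be the grid $\{1,\dots,m\}^k$, so that $T=m^k$. For all budgets, with constants depending only on $\kappa$ and $k$,*
$$\mathcal M\asymp\min_{w\in\{1,\dots,m\}}\big\{(w-1)^2R^2+\varepsilon^2h_w\big\},$$
*where*
$$h_w=\frac{K_LT}{w^k}+\Lambda(J_w),\qquad J_w=\min\Big\{\frac{K_LT}{w^k},\ K_L+\frac{K_C}{w^{k-1}}\Big\}.$$

For example, take a chain with $K_G=D$ and $K_C=\infty$, and put $v=\varepsilon^2K_L\log(eD/K_L)$. Then $\mathcal M\asymp\min\{Tv,\ v+(TvR)^{2/3}\}$. At the other extreme, $K_C=0$, the logarithm is paid only once.

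## 5. The Limits of the Exact Estimator

In this section and the next, the designs are *orthogonal*: $(X^t)^\top X^t=NI$. Let $Y$ have rows $(X^t)^\top y^t/N$. Then $Y=\beta+\varepsilon\xi$, where $\xi$ has independent standard normal entries.

**Theorem 3.** *Assume orthogonal designs, and let $\Theta$ have $K_C=\infty$.*

*(a) On every graph, some choice of hyperparameters, depending only on $\Theta$, $N$ and $\sigma$, gives an SSVR estimator with*
$$\sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|^2\lesssim T^{1/3}\mathcal M .$$

*(b) For every large $T$ divisible by $4$, there is a connected graph of maximum degree $4$ with the following property. If $K_L=K_G=K$ and $R^2=K\varepsilon^2$, then $\mathcal M\lesssim K\varepsilon^2\log(eD/K)$. However, for some $\beta\in\Theta$ with the same support at every vertex,*
$$\mathbb E\,\inf\|\hat\beta-\beta\|^2\gtrsim T^{1/3}K\varepsilon^2 .$$
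*The infimum is over all hyperparameters and all minimizers.*

Taking $D=2K$ in (b) shows that the exponent in (a) is exact. Because the infimum is inside the expectation, no validation scheme removes the loss. A faster solver or a tighter relaxation of (3) cannot remove it either.

The proof of (a) uses $\lambda_\beta=0$ and one of two tunings. If $p(u)$ is large, it uses the true budgets. If $p(u)$ is small, it enlarges the local budget and selects a single feature set for the whole graph.

## 6. A Polynomial-Time Estimator

Let $P_u$ project onto the eigenvectors of $L$ with eigenvalue at most $u$. The *filtered estimator* with cutoff $u$ computes $P_uY$ and keeps the $K_L$ entries of largest magnitude in each row.

**Theorem 4.** *Assume orthogonal designs, $K_G=D$ and $K_C=\infty$. Put $\tau=\log(eD/K_L)$.*

*(a) On every graph, some cutoff gives worst-case risk $O(\log^2(e\tau))\,\mathcal M$. It can be computed from $R,\varepsilon,K_L,D$ and the eigenvalues of $L$.*

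*(b) On a sequence of hypercubes with $K_L=1$ and $\tau\to\infty$, every fixed cutoff gives worst-case risk $\Omega(\sqrt{\log\tau})\,\mathcal M$.*

The proof of (a) bounds the filtered estimator's risk by the formula of Theorem 1 with $n$ in place of $p$. By (b), that purely spectral formula can exceed $\mathcal M$ by an unbounded factor.

## 7. Conclusion

Under local and global sparsity, two counts of smooth functions determine the minimax risk of SSVR on any graph. For orthogonal designs, the exact estimator can be improved by a factor of order $T^{1/3}$ in the worst case, and by no more.

Three questions remain open here. We have not determined the effect of a finite $K_C$ on general graphs. The estimator that attains Theorem 1 searches a net, and we do not know whether a constant factor is attainable in polynomial time. Finally, all our upper bounds take the parameters of $\Theta$ as known.

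## Appendix A. Technical Proofs

We use the following elementary facts.

**(F1)** $\|f-P_uf\|^2\le\mathcal E(f)/u$.

**(F2)** If the $f_i\in\mathbb R^V$ are disjointly supported, each edge meets at most two supports. Hence $\mathcal E(\sum_if_iv_i^\top)\le2\sum_i\mathcal E(f_i)\|v_i\|^2$. In particular, $p(u)\le n(2u)$.

**(F3)** For a nonnegative matrix $f$, put $f^\sharp_d(t)=(f_d(t)-\max_{d'\ne d}f_{d'}(t))_+$, where an empty maximum is $0$. Then $0\le f^\sharp\le f$, the rows of $f^\sharp$ are $1$-sparse, and $1$-sparse rows of $f$ are unchanged. Also $\mathcal E(f^\sharp)\le8\mathcal E(f)$, because along an edge at most two entries change, each by at most $2\|f^s-f^t\|$.

**(F4)** Suppose that $Z_1,\dots,Z_D\ge0$ satisfy $\mathbb P(Z_d>z+x)\le Ce^{-cx}$ for all $x\ge0$. Then the sum of the $k\le D$ largest has mean $O(k(z+\log(eD/k)))$. To see this, bound the sum by $k\theta+\sum_d(Z_d-\theta)_+$ with $\theta=z+c^{-1}\log(D/k)$.

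**(F5)** A $\frac12$-separated subset of the unit ball has at most $9^m$ points within $\frac18$ of a given $m$-dimensional subspace. This follows by projecting and comparing volumes.

**(F6)** $\min\{J\log\frac{eD}{K_L},\ J\log\frac{eK_G}{K_L}+K_G\log\frac{eD}{K_G}\}\le\Lambda(J)$. Use the first term if $J\le K_G$ and the second otherwise.

### A.1. Proof of Lemma 1

Scale the given matrices by $a$, where $a^2=\min\{R^2/(uj),\ c\varepsilon^2\log(2b)\}$. They then lie in $\Theta$. Choose the signs and the indices $k_i$ independently and uniformly.

Fix $i$ and condition on all other choices. By (2), the remaining $2b$ hypotheses have pairwise relative entropy at most $2\kappa a^2/\varepsilon^2$. For small $c$, every test errs with probability bounded below by a constant. This is Fano's inequality if $b\ge2$ and Pinsker's inequality if $b=1$.

The hypotheses are at least $\sqrt2a$ apart. Thus every estimator has expected squared error $\gtrsim a^2$ in $\mathrm{span}_k\{v_{i,k}\}$. These $j$ spans are orthogonal, so the errors add. ∎

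### A.2. Proof of Lemma 2

Let $\rho^2=4r_0^2+C\varepsilon^2h_0$, and let $\mathcal N$ be a maximal $\rho$-separated subset of $\Theta$. Let $\hat\beta$ minimize the residual sum of squares over $\mathcal N$. A minimizer exists by (2).

By hypothesis, the part of $\Theta$ in a ball of radius $r\ge\rho/2$ centered in $\Theta$ is covered by $e^{h_0}$ such balls of radius $r/2$. Iterating down to radius $\rho/4$ shows that at most $e^{(k+2)h_0}$ points of $\mathcal N$ lie within $2^k\rho$ of the truth $\beta$.

Take $\beta^0\in\mathcal N$ within $\rho$ of $\beta$, and $\beta'\in\mathcal N$ at distance $r\ge2\kappa\rho$ from $\beta$. Write $X$ for the block diagonal design and $z=\|X(\beta'-\beta)\|$. By (2), $\|X(\beta^0-\beta)\|\le z/2$. If $\hat\beta=\beta'$, then
$$2\langle e,X(\beta'-\beta^0)\rangle\ge3z^2/4,\qquad\text{while}\qquad\|X(\beta'-\beta^0)\|\le3z/2 .$$
This has probability at most $\exp(-z^2/(32\sigma^2))\le\exp(-r^2/(32\kappa\varepsilon^2))$. A union bound over dyadic shells gives $\mathbb E\|\hat\beta-\beta\|^2\lesssim\rho^2$. ∎

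### A.3. Proof of Lemma 3

Take any $\mu>0$ with $\mu_j\le\mu\le\alpha u$. Put $k=\alpha u/\mu\ge1$ and $m=\lfloor\sqrt k\rfloor$. We assume
$$j>128\,n_A\max\{2^{-m},e^{-k/16}\} \tag{4}$$
and deduce $j\le32p_A$. This proves the first claim, by taking $\mu=\mu_j$, or $\mu\to0$ if $\mu_j=0$. The second claim follows by summing $u/\mu_j\lesssim\log^2(Cn_A/j)$ over $j\le Cn_A$.

*The embedding.* Let the columns of $F$ be the first $j$ orthonormal eigenvectors of $H$. Write its rows as $\sqrt{\nu_t}\,x_t$ with $\|x_t\|=1$, and view $\nu$ as a measure. Then $\nu(\Omega)=j$, and
$$\sum_t\nu_t\langle x_t,x\rangle^2=1\quad\text{for every unit vector }x. \tag{5}$$
Put $d(s,t)=\|x_s-x_t\|$, and let $B(t,r)$ denote closed balls for $d$. By (5), $\nu(B(t,1))\le4$.

For $M\in\{A,H\}$, expansion gives
$$\mathrm{tr}(F^\top MF)=\sqrt\nu^{\top}M\sqrt\nu+\Gamma,\qquad\Gamma=\sum_{(s,t)\in E'}\sqrt{\nu_s\nu_t}\,d(s,t)^2 . \tag{6}$$
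Since $H\succeq0$ and $A\preceq H+\alpha uI$, it follows that
$$\Gamma\le\mu j,\qquad\sqrt\nu^{\top}A\sqrt\nu\le2\alpha uj .$$

*Every large set contains a heavy ball.* A product of positive semidefinite kernels is positive semidefinite. So there are unit vectors $z_t$ with
$$\langle z_s,z_t\rangle=\langle x_s,x_t\rangle\,e^{-kd(s,t)^2/2}.$$
They satisfy $\|z_s-z_t\|^2\le(1+k)d(s,t)^2$. Let $F'$ have rows $\sqrt{\nu_t}z_t$. Expanding as in (6) gives $\mathrm{tr}(F'^\top AF')\le4\alpha uj$. By (F1) for $A$, the matrix $F'$ is within squared distance $4\alpha j$ of a matrix of rank at most $n_A$.

Let $W\subset\Omega$ have $\nu(W)\ge j/2$. On the row space of that low-rank matrix, $\sum_{t\in W}\nu_tz_tz_t^\top$ has trace at least $j/2-4\alpha j\ge j/4$. Its squared Frobenius norm therefore satisfies
$$\sum_{s,t\in W}\nu_s\nu_t\langle z_s,z_t\rangle^2\ge\frac{j^2}{16n_A}.$$
By (5) and (4), pairs with $d(s,t)>\frac14$ contribute at most $je^{-k/16}\le j^2/(32n_A)$. Hence some $t\in W$ has
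$$\nu\big(W\cap B(t,\tfrac14)\big)\ge\frac{j}{32n_A}>4\cdot2^{-m}.$$

*Region growing.* Put $r_i=\frac14+\frac i{2m}$. Since $\nu(B(t,1))\le4$, some $i<m$ satisfies
$$\nu(W\cap B(t,r_{i+1}))\le2\,\nu(W\cap B(t,r_i)).$$
Call $W\cap B(t,r_i)$ a *core*, and delete $B(t,r_{i+1})$ from $W$. Start from $W=\Omega$ and repeat until $\nu(W)<j/2$. The cores have total mass at least $j/4$. Each has mass at most $4$, and distinct cores are more than $1/(2m)$ apart.

*Localization.* For each core $S$, let $\theta_S(t)=(1-4m\,d(t,S))_+$ and $\phi_S=\sqrt\nu\,\theta_S$. These functions have disjoint supports. On an edge with $\nu_s\le\nu_t$, write
$$\phi_S(t)-\phi_S(s)=(\sqrt{\nu_t}-\sqrt{\nu_s})\,\theta_S(t)+\sqrt{\nu_s}\,(\theta_S(t)-\theta_S(s)).$$
At most two cores contribute to each edge, so
$$\sum_S\phi_S^\top A\phi_S\le2\sqrt\nu^{\top}A\sqrt\nu+64m^2\Gamma\le68\alpha uj<uj/8 .$$
The cores with $\phi_S^\top A\phi_S>u\|\phi_S\|^2$ thus have total mass below $j/8$. The others have total mass at least $j/8$, so there are at least $j/32$ of them. Hence $j\le32p_A$. ∎

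### A.4. Proof of Lemma 4

Write $n=n(u)$, $p=p(u)$ and $P=P_u$. Put $\ell=\lceil n/p\rceil$ and $m=\lceil p/\delta\rceil$.

*Messages.* Fix a $\sqrt\delta$-net of the unit ball of $\mathrm{range}(P)$, with at most $(3/\sqrt\delta)^n$ points. A message consists of a net point $\hat a$ and $m$ records. A record is either blank, or a label $d\le b$ together with $\ell$ vertices. The space $U_\omega$ is spanned by the matrices $Pe_te_d^\top$, where vertex $t$ occurs in a record with label $d$. Its dimension is at most $m\ell\le C_\delta(n+p)$.

Under $Q_0$, the point $\hat a$ is uniform, and the records are conditionally independent. A record starts at $t$ with probability $\hat a_t^2/2$, and is blank with the remaining probability. Its label is uniform. Its vertices are the positions, at times $0,1/u,\dots,(\ell-1)/u$, of the continuous-time walk on $G$ with rate $1$ on each edge.

If $f=0$ or $\mathcal E(f)>\delta u\|f\|^2$, take $Q_f=Q_0$. Otherwise, normalize so that $\|f\|=1$ and $\mathcal E(f)\le\delta u$.

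*Step 1: trimming.* Put $u_0=\alpha u/2$, and let $g$ minimize $\mathcal E(g)-u_0\|g\|^2$ over $0\le g\le f$. Comparison with $f$ gives
$$\mathcal E(g)\le\delta u,\qquad\|f-g\|^2\le1-\|g\|^2\le2\delta/\alpha\le\tfrac12 .$$
A positive entry of $g$ can be decreased, so $(Lg_d)(t)\le u_0g_d(t)$ wherever $g_d(t)>0$.

It suffices to approximate $g$. Rescale it to unit norm. This preserves the last inequality and leaves $\mathcal E(g)\le2\delta u$.

*Step 2: the tilted walk.* Let $a_t=\|g^t\|$ and $\Omega=\{t:a_t>0\}$. For $t\in\Omega$, let the label $d(t)$ be the active column. Let $E'$ consist of the edges within $\Omega$ whose ends have equal labels.

Define the isometry $\Xi\phi=\sum_{t\in\Omega}\phi_te_te_{d(t)}^\top$, so that $\Xi a=g$. With $L$ and $P$ acting on each column, put
$$A=\Xi^*L\,\Xi,\qquad H=A-\mathrm{diag}\big((Aa)_t/a_t\big),\qquad B=\Xi^*P\,\Xi .$$
Then $A$ has the form required in Lemma 3. Moreover, $Ha=0$ and
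$$\phi^\top H\phi=\sum_{(s,t)\in E'}a_sa_t(\phi_s/a_s-\phi_t/a_t)^2\ge0 .$$
Step 1 gives $A\preceq H+u_0I$. Extending $\phi$ by zero gives $\mathcal E(\phi)\le2\phi^\top A\phi$. So Lemma 3 applies at level $u/2$, with $n_A\le n$ and $p_A\le p$. Finally, $0\preceq B\preceq I$ and $\mathrm{tr}\,B\le n$.

The *tilted walk* jumps from $s$ to $t$ along $E'$ at rate $a_t/a_s$. Its stationary law is $(a_t^2)$, and its transition probabilities over time $r$ are $(e^{-rH})_{st}\,a_t/a_s$.

*Step 3: the law $Q_f$ and its cost.* Since $\mathcal E(a)\le\mathcal E(g)$, fact (F1) provides a net point with $\|a-\hat a\|\le3\sqrt\delta$. Call $t$ *good* if $a_t\le2|\hat a_t|$. At every other vertex $a_t\le2|a_t-\hat a_t|$, so
$$\|a-a\mathbf 1_{\rm good}\|\le6\sqrt\delta .$$

Under $Q_f$, send this $\hat a$ and run $m$ independent stationary tilted walks. A walk with a good start records its label and its positions at the $\ell$ sampling times. Any other walk gives a blank.

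For the start and label of a record, the likelihood ratio against $Q_0$ is at most $8b$. For a blank, it is at most $2$.

For the rest of the path we use the Girsanov formula for jump processes (Kipnis and Landim 1999, Appendix 1). A walk with rates $q_{st}$, compared with the rate-one walk from the same start, accumulates relative entropy at rate $\sum_{t\sim s}(q_{st}\log q_{st}-q_{st}+1)$ while at $s$. Here $q_{st}=a_t/a_s$ on $E'$ and $q_{st}=0$ on other edges.

Average this rate with weights $a_s^2$. The terms $a_sa_t\log(a_t/a_s)$ cancel in pairs, leaving
$$\sum_s\deg(s)\,a_s^2-2\sum_{(s,t)\in E'}a_sa_t=\mathcal E(g)\le u .$$
The path lasts less than $\ell/u$. Discarding bad starts and observing only the sampling times cannot increase its cost. Therefore
$$\mathrm{KL}(Q_f\|Q_0)\le n\log(3/\sqrt\delta)+m\big(\log(8b)+\ell\big)\le C_\delta\big(n+p\log(eb)\big).$$

*Step 4: approximation.* For one walk with sampled positions $t_0,\dots,t_{\ell-1}$, put
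$$Z=\mathbf 1\{t_0\text{ good}\}\ \frac1\ell\sum_{i}\frac{P\,\Xi e_{t_i}}{a_{t_i}}\ \in U_\omega .$$
The transition formula gives
$$\mathbb EZ=P\,\Xi\,\frac1\ell\sum_ie^{-iH/u}(a\mathbf 1_{\rm good}).$$
Each $e^{-iH/u}$ is a contraction that fixes $a$. Hence $\|\mathbb EZ-Pg\|\le6\sqrt\delta$, and (F1) gives $\|\mathbb EZ-g\|^2\lesssim\delta$.

For the second moment, drop the indicator and use stationarity. The factors $a_t$ cancel, so
$$\mathbb E\|Z\|^2\le\mathrm{tr}(B\,\psi(H)),\qquad\psi(\mu)=\frac1{\ell^2}\sum_{i,i'}e^{-|i-i'|\mu/u}\le\min\Big\{1,\frac{1+2u/\mu}{\ell}\Big\}.$$
Expand the trace in an eigenbasis of $H$.

- The first $32p$ eigenvalues contribute at most $32p$.
- The remaining eigenvalues up to $u_0$ contribute $O(n/\ell)$, by Lemma 3 and $B\preceq I$.
- The eigenvalues above $u_0$ contribute $O(\mathrm{tr}B/\ell)=O(n/\ell)$.

Thus $\mathbb E\|Z\|^2\lesssim p$. The average of $Z$ over the $m$ walks lies in $U_\omega$, and its expected squared distance from $g$ is $O(\delta+p/m)=O(\delta)$. ∎

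### A.5. Proof of Proposition 1

Let $\delta$ be a small universal constant, and put $c_1=\delta^2$. Replace $\beta\in\mathcal B$ by $f=(\beta^+,\beta^-)$, the matrix of its positive and negative parts. This preserves the norm and row sparsity, and it does not increase the energy.

Pad $f$ with zero columns. Partition the columns uniformly at random into $M=\lceil K/\delta\rceil$ groups of size $b=\lceil2D/M\rceil\le3D/K$. Apply (F3) within each group to obtain $f'$. A nonzero entry shares its group with another nonzero entry of its row with probability at most $K/M$. Therefore
$$\mathbb E\|f-f'\|^2\le\delta,\qquad\mathcal E(f')\le8\delta^2u .$$

A message now consists of the partition and one independent message from Lemma 4 for each group. This defines laws $Q_\beta$ and a common reference law $Q$, with
$$\mathrm{KL}(Q_\beta\|Q)\lesssim h_0:=Kn(u)+Kp(u)\log(eD/K).$$
Let $U$ be the direct sum of the groups' subspaces, mapped back by dropping the padding and subtracting the two halves. Then $\dim U\le Ch_0$ and $\mathbb E_{Q_\beta}\mathrm{dist}(\beta,U)^2\le C'\delta$, with $C'$ independent of $\delta$.

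Choose $\delta$ so that $C'\delta\le1/128$. The event $\mathcal A_\beta=\{\mathrm{dist}(\beta,U)\le\frac18\}$ then has $Q_\beta(\mathcal A_\beta)\ge\frac12$. By (F5), $\sum_\beta Q(\mathcal A_\beta)\le9^{Ch_0}$. For the $\beta$ with the smallest $Q(\mathcal A_\beta)$, data processing gives
$$\mathrm{KL}(Q_\beta\|Q)\ge\tfrac12\log\big(|\mathcal B|\,9^{-Ch_0}\big)-\log2 .$$
Hence $\log|\mathcal B|\lesssim h_0$. ∎

### A.6. Proof of Theorem 1

*Upper bound.* A difference of two elements of $\Theta$ has $2K_L$-sparse rows, at most $2K_G$ nonzero columns, and energy at most $4R^2$. For $r\ge r_0=2R/\sqrt{c_1u}$, Proposition 1 therefore applies to differences of norm at most $r$, after dividing by $r$.

Apply it either with all $D$ columns, or separately to each set of $\min\{2K_G,D\}$ columns. The logarithm of the number of such sets is $O(K_G\log(eD/K_G))$. By (F6), Lemma 2 holds with $h_0\lesssim h(u)$.

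*Lower bound.* Apply Lemma 1 with $b=1$ to the $n(u)$ lowest eigenvectors, placed in each of $K_L$ fixed columns. This gives $\mathcal M\gtrsim\min\{R^2/u,\ \varepsilon^2K_Ln(u)\}$.

Next let $f_1,\dots,f_q$ be disjointly supported unit vectors of energy at most $u$. Select $J\le K_Lq$ distinct pairs $(i,l)$ with $i\le q$ and $l\le K_L$. The options for pair $(i,l)$ are matrices $f_ie_d^\top$, and we assign the allowed columns $d$ in two ways.

- Fix $K_L$ disjoint blocks of $\lfloor K_G/K_L\rfloor$ columns, and let pair $(i,l)$ use block $l$.
- Keep only $\min\{J,K_G\}$ pairs, and give each its own block of $\lfloor D/K_G\rfloor$ columns.

In both cases the options are orthonormal, and all sums respect the local and global budgets. By (F2) and Lemma 1,
$$\mathcal M\gtrsim\min\{R^2/u,\ \varepsilon^2\Lambda(J)\}. \tag{7}$$

Taking $q=p(u)$ and $J=K_Lq$ gives $\mathcal M\gtrsim\min\{R^2/u,\ \varepsilon^2h(u)\}$ for every $u$. Let $\varphi>0$ be the infimum in the theorem, and choose $u=2R^2/\varphi$. Then both terms of this minimum are at least $\varphi/2$. ∎

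### A.7. Proof of Theorem 2

For a given $w$, split each axis into intervals with lengths in $[w,2w)$. This divides the grid into $q\asymp T/w^k$ boxes. On a box with sides of order $w$, the $\ell_2$ and $\ell_1$ Poincaré inequalities give two standard facts.

- The squared distance of a function from its mean is $O(w^2)$ times its energy in the box.
- A subset whose density is bounded away from $0$ and $1$ has $\Omega(w^{k-1})$ boundary edges in the box.

*Upper bound.* Let $\Delta=\beta'-\beta$ with $\beta,\beta'\in\Theta$, and let $S_d=\mathrm{Supp}\,\beta_d\cup\mathrm{Supp}\,\beta'_d$. The sets $S_d$ have at most $2K_C$ boundary edges in total.

Call a box–feature pair $(Q,d)$ *heavy* if $S_d$ contains at least half of $Q$. There are at most $4K_Lq$ heavy pairs. Replace $\Delta_d$ by its mean on heavy boxes, and by zero on the others. On the latter, $\Delta_d$ vanishes on half the box, so its squared norm is at most three times its squared distance from its mean.

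Thus $\Delta$ is within $C(w-1)R$ of the span of the indicators of its heavy pairs. For $w=1$, the representation is exact.

Join two heavy pairs if they have the same feature and adjacent boxes. At most $4K_L$ components cover all boxes. Every other component contains a pair $(Q,d)$ adjacent to a non-heavy pair $(Q',d)$. Then $S_d$ has $\Omega(w^{k-1})$ boundary edges in $Q\cup Q'$. Each edge lies in $O(1)$ such unions, so there are $O(J_w)$ components.

A pattern of heavy pairs is specified by one root per component and at most $2k$ bits per heavy pair. With $D'$ available features, the logarithm of the number of patterns is therefore
$$O\big(K_Lq+J_w\log(eD'/K_L)\big).$$
Here we used $J_w\log(K_Lq/J_w)\le K_Lq$. Take $D'=D$, or first choose $D'=\min\{2K_G,D\}$ features. By (F5) and (F6), Lemma 2 applies with $r_0=C(w-1)R$ and $h_0\lesssim h_w$.

*Lower bound.* Each box supports a unit vector of energy $O(w^{-2})$, namely a normalized product of tent functions. Its support has $O(w^{k-1})$ boundary edges.

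Place these vectors, with arbitrary signs, in $K_L$ fixed columns. Let $\beta^0$ be a large constant on those columns, so that no support changes occur. Lemma 1 gives $\mathcal M\gtrsim\min\{w^2R^2,\ \varepsilon^2K_Lq\}$.

The constructions behind (7) respect the change budget if $J=\min\{K_Lq,\lfloor cK_C/w^{k-1}\rfloor\}$. They also apply to the single constant function, with $J=K_L$ and $u\to0$. Since $\Lambda$ is increasing and subadditive, we obtain
$$\mathcal M\gtrsim\min\{w^2R^2,\ \varepsilon^2h_w\}\ \text{ for all }w,\qquad\mathcal M\gtrsim\varepsilon^2h_m .$$
Let $w$ be the least index with $w^2R^2\ge\varepsilon^2h_w$, or $w=m$ if there is none. Then $\mathcal M\gtrsim\varepsilon^2h_w$. If $w>1$, the bound at $w-1$ also gives $\mathcal M\gtrsim(w-1)^2R^2$. ∎

### A.8. Proof of Theorem 3

Up to scaling and an additive constant, (3) equals $\|Y-\beta\|^2+\gamma\|\beta\|^2+\lambda\mathcal E(\beta)$, where $\gamma=\lambda_\beta/N$ and $\lambda=\lambda_\delta/N$.

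**Part (a).** By Theorem 1, choose $u$ with $R^2/u+\varepsilon^2h(u)\lesssim\mathcal M$. Write $n=n(u)$ and $p=p(u)$. Set $\gamma=0$ and $\lambda=T^{1/3}/u$, and leave the change budget inactive. Then $\lambda R^2\lesssim T^{1/3}\mathcal M$.

Put $S=(I+\lambda L)^{-1}$. We have
$$\mathrm{tr}\,S\lesssim p+T^{2/3},\qquad\mathrm{tr}\,S^2\le n+T^{1/3}.$$
The first bound follows from Lemma 3 with $A=H=L$. The second follows by splitting the spectrum at $u$.

*Case 1: $p\ge T^{1/3}$.* Use the true budgets $K_L$ and $K_G$. Put $\Delta=\hat\beta-\beta$ and $r^2=\|\Delta\|^2+\lambda\mathcal E(\Delta)$. Comparing the objective at $\hat\beta$ and $\beta$ gives
$$r^2\le4\varepsilon\langle\xi,\Delta\rangle+4\lambda R^2 .$$

For a column set $I$, let $\mathrm{top}_I(v)$ be the sum of the $4K_L$ largest values $v_d^2$ with $d\in I$, or of all of them if there are fewer. Define
$$W_I^2=\sum_t\mathrm{top}_I\big((S\xi)^t\big)+\lambda\sum_{(s,t)\in E}\mathrm{top}_I\big((S\xi)^s-(S\xi)^t\big).$$
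Let $W$ be the maximum of $W_I$ over $|I|=\min\{2K_G,D\}$. Expand $\langle\xi,\Delta\rangle=\langle S\xi,(I+\lambda L)\Delta\rangle$ over vertices and edges. Cauchy–Schwarz gives $\langle\xi,\Delta\rangle\le Wr$, and hence $r^2\lesssim\varepsilon^2W^2+\lambda R^2$.

For one column, the variances of the terms in $W_I^2$, weighted as displayed, sum to $\mathrm{tr}(S^2+\lambda SLS)=\mathrm{tr}\,S$. So (F4) gives
$$\mathbb EW_I^2\lesssim K_L\log(e|I|/K_L)\,\mathrm{tr}\,S .$$
Each $W_I$ is a seminorm of $\xi$ bounded by $\|\xi\|$, and so is $1$-Lipschitz. Gaussian concentration and a union bound give
$$\mathbb EW^2\lesssim K_L\log(eK_G/K_L)\,\mathrm{tr}\,S+K_G\log(eD/K_G).$$
Also $W\le W_{\{1,\dots,D\}}$. In the present case $\mathrm{tr}\,S\lesssim T^{1/3}p$, so (F6) yields $\mathbb EW^2\lesssim T^{1/3}h(u)$, as required.

*Case 2: $p<T^{1/3}$.* Call a nonzero column of $\beta$ *smooth* if $\mathcal E(\beta_d)\le u\|\beta_d\|^2/32$. We first show that the number $j$ of smooth columns is at most $8K_Lp$.

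Normalize their absolute values to unit norm, keep each independently with probability $1/(2K_L)$, and apply (F3). A given nonzero entry is kept, and is alone in its row, with probability at least $1/(4K_L)$. Hence the result $f'$ satisfies
$$\mathbb E\sum_d\Big(\|f'_d\|^2-\frac{\mathcal E(f'_d)}u\Big)\ge\frac{j}{4K_L}-\frac{j}{8K_L}.$$
Each summand is at most $1$, and at most $p$ summands are positive. Thus $j\le8K_Lp$.

Now set both the local and global budgets of the estimator to $k=\min\{8K_Lp,K_G\}$. The minimizer selects the set $\hat I$ of the $k$ largest scores $Y_d^\top SY_d$, and returns $SY_d$ for $d\in\hat I$. Let $I^*$ be a set of $k$ columns that contains the smooth ones. Then $\sum_{d\notin I^*}\|\beta_d\|^2\le32R^2/u$.

Put $q_d=\beta_d^\top S\beta_d$, and write $\xi_d^\top S\beta_d=\zeta_d\|S\beta_d\|$ with $\zeta_d$ standard normal. Define
$$Z_d=2\zeta_d^2+|\xi_d^\top S\xi_d-\mathrm{tr}\,S|+\|S\xi_d\|^2 .$$
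Since $\|S\beta_d\|^2\le q_d$, the score of $d$ differs from $\varepsilon^2\mathrm{tr}\,S+q_d$ by at most $q_d/2+\varepsilon^2Z_d$. Comparing scores on the equally large sets $I^*\setminus\hat I$ and $\hat I\setminus I^*$ gives
$$\sum_{d\in I^*\setminus\hat I}q_d\le3\sum_{d\notin I^*}\|\beta_d\|^2+2\varepsilon^2\sum_{d\in I^*\cup\hat I}Z_d .$$
Because $0\preceq I-S\preceq\lambda L$ and $I-S\preceq I$, we also have
$$\|\beta_d\|^2\le q_d+\lambda\mathcal E(\beta_d),\qquad\|SY_d-\beta_d\|^2\le2\lambda\mathcal E(\beta_d)+2\varepsilon^2Z_d .$$
Summing over columns gives
$$\|\hat\beta-\beta\|^2\lesssim\lambda R^2+\varepsilon^2\sum_{d\in I^*\cup\hat I}Z_d .$$

For $0\preceq M\preceq I$, Lemma 1 of Laurent and Massart (2000) gives $|\xi_d^\top M\xi_d-\mathrm{tr}M|\le2\sqrt{x\,\mathrm{tr}M^2}+2x$ with probability at least $1-2e^{-x}$. Thus (F4) applies to the $Z_d$ with $z=3\,\mathrm{tr}\,S^2$, and the risk is
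$$O\big(\lambda R^2+\varepsilon^2k\,\mathrm{tr}\,S^2+\varepsilon^2k\log(eD/k)\big).$$
Finally,
$$k\,\mathrm{tr}\,S^2\le8K_Lp\,(n+T^{1/3})\le8T^{1/3}h(u),\qquad k\log(eD/k)\le8\Lambda(K_Lp).$$
This proves (a).

**Part (b).** Rescale so that $\varepsilon=1$. Take a $3$-regular expander on $T/2$ vertices, with Laplacian $L_0$ and spectral gap at least a universal $c_0>0$. Take two copies, and join corresponding vertices of a set $B$ of size $\lceil T^{2/3}\rceil$.

On functions that are symmetric between the copies, $L$ acts as $L_0$. On antisymmetric functions, it acts as $L_1=L_0+2\,\mathrm{diag}(\mathbf 1_B)$. Thus all but two eigenvalues of $L$ lie in $[c_0,8]$. The exceptions are $0$ and the least eigenvalue $\mu$ of $L_1$.

We claim that $\mu\asymp T^{-1/3}$. The constant test function gives the upper bound. For the lower bound, write $f=\bar f+f_\perp$, where $\bar f$ is the mean, and use
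$$c_0\|f_\perp\|^2\le f^\top L_0f,\qquad|B|\,\bar f^2\le2\sum_{t\in B}f_t^2+2\|f_\perp\|^2 .$$

At $u=c_0/4$, fact (F2) gives $n(u),p(u)\le2$. Theorem 1 then yields $\mathcal M\lesssim K\log(eD/K)$.

Let $v$ be a unit eigenvector of $L$ for $\mu$. Put $\beta_d=M\mathbf 1+\mu^{-1/2}v$ for $d\le K$, and $\beta_d=0$ otherwise. Choose the constant $M$ so that every entry of the first $K$ columns exceeds $\sqrt{K/\mu}$. Then $\mathcal E(\beta)=K$ and $\beta\in\Theta$.

Call $d\le K$ *typical* if $|\langle\xi_d,v\rangle|\le\frac12\mu^{-1/2}$ and the part of $\xi_d$ orthogonal to $\mathbf 1$ and $v$ has squared norm at least $T/2$. For large $T$, each $d$ is typical with probability at least $\frac12$.

Consider any hyperparameters and any minimizer $\hat\beta$. If it has a zero in the first $K$ columns, its loss is at least $K/\mu\gtrsim KT^{1/3}$. Otherwise, small perturbations of these columns preserve all supports. The first-order condition then gives
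$$\hat\beta_d=\big((1+\gamma)I+\lambda L\big)^{-1}Y_d\qquad(d\le K).$$
For a typical $d$, there are two cases.

- If $1+\gamma+\lambda\mu\ge3$, then $\langle\hat\beta_d,v\rangle\le\frac12\mu^{-1/2}$. The column's loss is at least $1/(4\mu)$.
- Otherwise, $1+\gamma+8\lambda\le24/\mu$. The noise orthogonal to $\mathbf 1$ and $v$ contributes loss at least $(T/2)(\mu/24)^2$.

Both quantities have order $T^{1/3}$. So, simultaneously for all hyperparameters, the loss is at least $cT^{1/3}$ times the number of typical columns. ∎

### A.9. Proof of Theorem 4

**Part (a).** Use a cutoff $u'$. At vertex $t$, let $I$ be the union of the supports of $\hat\beta^t$ and $\beta^t$. The vector $\hat\beta^t$ is a best $K_L$-sparse approximation to $(P_{u'}Y)^t$ restricted to $I$. Hence
$$\|\hat\beta^t-\beta^t\|\le2\,\|(P_{u'}Y-\beta)^t_I\| .$$
Square and sum over $t$. By (F1) and (F4), the risk is
$$O\big(R^2/u'+\varepsilon^2K_L\tau\,n(u')\big). \tag{8}$$
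The cutoff can be chosen to minimize (8) within a factor two.

For any $u$, take $u'=c\,u/\log^2(e\tau)$ with $c$ small. Lemma 3 with $A=H=L$ and $j=n(u')$ gives $n(u')\lesssim p(u)+n(u)/\tau$. Since $K_G=D$, we have $h(u)\asymp K_L(n(u)+\tau p(u))$. Theorem 1 now proves (a).

**Part (b).** Take the hypercube $\{0,1\}^m$, with $K_L=\varepsilon=1$. Its Laplacian has eigenvalues $2i$ with multiplicities $\binom mi$.

The logarithmic Sobolev inequality (Gross 1975) states that $\mathrm{Ent}(f^2)\le2^{-m}\mathcal E(f)$ under the uniform measure. With Jensen's inequality, it gives
$$\mathcal E(f)\ge\|f\|^2\log\big(2^m/|\mathrm{Supp}f|\big).$$
Hence $p(u)\le e^u$.

For large $m$, choose
$$u=\tfrac12\log m,\qquad D=\lceil\exp(m^u)\rceil,\qquad R^2=u\tau\sqrt m .$$
Then $n(u)\le m^u\le\tau$ and $p(u)\le\sqrt m$. Theorem 1 gives $\mathcal M\lesssim\tau\sqrt m$.

If the cutoff is below $2$, the estimate is constant across vertices. Let $\beta$ have one nonzero column, an eigenvector for the eigenvalue $2$ with squared norm $R^2/2$. The loss is then at least $R^2/2$.

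If the cutoff is at least $2$, take $\beta=0$. The risk is at least $m\,\mathbb E\max_{d\le D}\zeta_d^2\gtrsim m\tau$, where the $\zeta_d$ are independent standard normals.

In both cases the worst-case risk is $\gtrsim u\,\mathcal M$, and $u\asymp\sqrt{\log\tau}$. ∎
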